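\documentclass[10pt,twocolumn,a4paper]{article}
\usepackage[margin=0.75in,columnsep=0.25in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox,microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{claim}{The CCA Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\fw}{\mathrm{fwd}}
\newcommand{\rv}{\mathrm{rev}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries Convergence Time and Causal Direction:\\
A Short Disproof of the CCA Asymmetry Theorem and a Gaussian Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textbf{Causal Computational Asymmetry (CCA)} theorem of Tamim~\cite{tamim}
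asserts that, in an additive noise model with a nonlinear injective mechanism, a
network reaches a loss threshold in strictly fewer expected steps in the causal
direction. \textbf{The statement is false, so it has no proof at full strength.}
A symmetric density with a softplus mechanism meets every hypothesis, including
the Polyak--\L{}ojasiewicz condition, and gives the two training times the same
law. In a second example, which is identifiable and has Gaussian noise, the
anti-causal direction is strictly faster. We then give a short proof of a
restricted version. The inequality holds when cause and noise are Gaussian and the
threshold is attainable by the forward network but below the reverse loss floor.
For every other pair of cause and noise laws, some admissible mechanism puts the
two floors in the wrong order.
\end{abstract}

\section{Introduction}

Can a stopwatch tell cause from effect? Suppose we record a dose $X$ and a
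response $Y$, fit one network in each direction, and time both fits.
Tamim~\cite{tamim} proposes to call the winner's input the cause. The main theorem
of that paper says that this is right on average whenever $Y=f(X)+\eps$ with $f$
nonlinear and injective.

Any such rule must pass an easy test. If exchanging $X$ and $Y$ leaves their joint
law unchanged, the two networks are solving the same problem, and neither can be
faster on average. The hypotheses must therefore exclude all symmetric laws. They
exclude the symmetric Gaussian, whose mechanism is linear, but they admit others.

\begin{tcolorbox}[colback=blue!4,colframe=blue!50!black,title=\textbf{The Main Idea}]
The density
\[
  p(x,y)=\frac{2e^{x+y}}{(1+e^x+e^y)^3}
\]
is symmetric in $x$ and $y$. It is also the law of
\[
  Y=\log(1+e^X)+\text{independent noise}.
\]
The mechanism is nonlinear, injective and Lipschitz, yet
$E[T_\fw]=E[T_\rv]$.
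\end{tcolorbox}

So the theorem has to be changed before its proof can be simplified. The version
we prove uses one likelihood identity and the fact that no predictor beats the
conditional mean.

\subsection{Contributions}

\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{Disproof} (Theorem~\ref{thm:tie}): a tie at every threshold, with
all hypotheses verified.
\item \textbf{Repair} (Theorem~\ref{thm:repair}): the claimed inequality for
Gaussian cause and noise, in a window of thresholds. It adds hypotheses
to those of~\cite{tamim}, and drops the injectivity, Lipschitz and
Polyak--\L{}ojasiewicz (PL) conditions.
\item \textbf{Strict reversal} (Theorem~\ref{thm:reverse}): an identifiable model
with $E[T_\rv]<E[T_\fw]$ at the threshold $0.05$ used in~\cite{tamim}.
\item \textbf{Sharpness} (Theorem~\ref{thm:sharp}): only Gaussian cause and noise
order the loss floors correctly for every mechanism.
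\end{enumerate}

\subsection{Organization}

Earlier work is credited in \S\ref{sec:back}. The disproof and the repair are both
complete within \S\ref{sec:cca}. The remaining results are proved in
\S\ref{sec:proofs}. We locate the gaps in the original argument in
\S\ref{sec:compare} and list what is left unproved in \S\ref{sec:disc}.

\section{Background and Related Work}
\label{sec:back}

\subsection{Additive Noise Models}

An additive noise model (ANM) usually fits in one direction
only~\cite{hoyer}. Zhang and Hyv\"arinen~\cite{zhang} classified the exceptions,
and showed that some have nonlinear monotone mechanisms. Our symmetric example
falls under their Situation~V. The distribution is classical: it is an inverted
Dirichlet law~\cite{tiao} in logarithmic coordinates, and the boxed case is a
reflection of Gumbel's bivariate logistic law~\cite{gumbel}. What we add is its
consequence for training times and the check of the PL hypothesis.

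\subsection{Regression Error as a Direction Signal}

\textit{Small noise.} Bl\"obaum et al.~\cite{blobaum} infer direction by comparing
the two least-squares errors. They prove that the causal error is the smaller in
the small-noise limit, under an independence postulate and a scaling convention.
The part of CCA that we recover is a comparison of this kind.

\textit{Gaussian scores.} With Gaussian noise, the gap between the log residual
variances of two graphs is a Kullback--Leibler divergence; see B\"uhlmann et
al.~\cite{cam} and Jakobsen et al.~\cite[\S2.2]{jakobsen}. Lemma~\ref{lem:kl} is
the bivariate case of this known fact, with the equality case of~\cite{hoyer}. We
include a direct proof.

\textit{Linear estimators.} Akyol, Viswanatha and Rose~\cite{akyol} showed that
only a Gaussian source in Gaussian noise has a linear optimal estimator at more
than one signal-to-noise ratio. Theorem~\ref{thm:sharp} reproves an easy case of
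this by their characteristic-function method, then perturbs the mechanism.

\subsection{Training Speed as a Direction Signal}

Bengio et al.~\cite{bengio} proposed reading direction from the speed of
adaptation after a change of distribution. Le Priol et al.~\cite{lepriol} analyzed
that proposal and found cases favoring the anti-causal model. CCA concerns a single
fixed distribution instead. Local convergence of stochastic gradient descent (SGD)
under PL-type conditions is well studied; see, for example,~\cite{anlu}.
Proposition~\ref{prop:sgd} combines two standard tools, \L{}ojasiewicz's
path-length estimate and comparison with the gradient flow~\cite{ljung}.

We know of no earlier refutation of the CCA theorem and of no alternative proof.
Our arguments use only textbook facts, and none of the lemmas of~\cite{tamim}.

\section{Causal Computational Asymmetry Revisited}
\label{sec:cca}

\subsection{The Intuition}

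Each direction has a floor, the loss of the best possible predictor. If the
threshold lies between the two floors, one network can finish and the other
cannot. The question is then which floor is lower.

For a linear mechanism, the best linear predictors in the two directions have the
same standardized error. The forward one is already optimal. The reverse one can
typically be improved when the data are not Gaussian, and this advantage survives
a slight bending of the mechanism. For Gaussian cause and noise there is no such
advantage, and any bending favors the forward direction.

\subsection{Formal Setup}
\label{sec:setup}

\textbf{Data.} Call $Y=f(X)+\eps$ \emph{admissible} if it meets the conditions
of~\cite[\S4.2]{tamim}:
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item $f$ is Lipschitz, injective and not affine;
\item $\eps$ is independent of $X$, with mean zero and variance $\sigma^2<\infty$;
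\item $X$ has full support and a finite fourth moment.
\end{itemize}
Write $\tilde X,\tilde Y$ for the variables standardized to mean $0$ and
variance $1$.

\textbf{Networks.} Two multilayer perceptrons (MLPs) with Lipschitz activations
have the continuous objectives
\begin{align*}
\cL_\fw(\theta)&=E\bigl(\tilde Y-g_\theta(\tilde X)\bigr)^2,\\
\cL_\rv(\phi)&=E\bigl(\tilde X-h_\phi(\tilde Y)\bigr)^2 .
\end{align*}
These are bounded below by the respective \emph{floors}
\[
F_\fw=\frac{\sigma^2}{\Var Y},\qquad
F_\rv=\frac{E[\Var(X\mid Y)]}{\Var X}.
\]
An objective $\cL$ is \emph{locally PL} with constant $\mu>0$ if it attains its
minimum and $\|\nabla\cL\|^2\ge2\mu(\cL-\min\cL)$ near every global minimizer.

\textbf{Convergence.} Each network starts at a random parameter of bounded norm
and is trained by SGD. Its time $T$ is the first step $t\ge0$ at which the loss is
below $\tau$, capped at $T_{\max}\ge1$. We take the held-out loss to be the
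population loss. Theorem~\ref{thm:tie} and Proposition~\ref{prop:held} also cover
finite held-out sets.

\begin{claim}[{\cite[Theorem~4.4]{tamim}}]
If the model is admissible and both objectives are locally PL with constant
$\mu>0$, then $E[T_\fw]<E[T_\rv]$.
\end{claim}

\textbf{Checking PL.} In our counterexamples all moments are finite, and we verify
PL for the MLP with one hidden unit,
\begin{equation}
N_\theta(u)=\alpha\,\rho(wu+b)+c,\qquad\theta=(\alpha,w,b,c),
\label{eq:net}
\end{equation}
where $\rho$ is softplus or $\tanh$ and all four parameters are trained. The loss
is then smooth. Standardizing the data changes $\theta$ by an invertible affine map
and multiplies the loss by a constant, so the check can be made in raw coordinates.

It suffices to show that the set of global minimizers is finite and nonempty, with
a positive definite Hessian at each. The loss is then strongly convex near each
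minimizer, which implies PL, and we take the smallest constant over both
directions. When $N_\theta$ is the conditional mean, the Hessian is
$2E[\nabla_\theta N_\theta\nabla_\theta N_\theta^{\top}]$. For an input of full
support, this is positive definite exactly when the four components of
$\nabla_\theta N_\theta$ are linearly independent functions.

\subsection{Three Short Lemmas}

The first lemma gives the disproof. The other two give the repair. Let
$s(x)=\log(1+e^x)$ be the softplus function, and let $\varphi_v$ be the
$\mathcal N(0,v)$ density.

\begin{lemma}[A Symmetric Additive Noise Model]
\label{lem:sym}
For each $a>0$, the symmetric density
\[
p_a(x,y)\propto\frac{e^{a(x+y)}}{(1+e^x+e^y)^{2a+1}}
\]
is the law of an admissible model with $f=s+\mathrm{const}$. All its moments are
finite.
\end{lemma}

\textit{Role of the lemma.} It shows that admissibility need not distinguish $X$
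from $Y$ at all.

\begin{proof}
Substitute $y=s(x)+z$, which has Jacobian $1$. Then $e^y=(1+e^x)e^z$ and
$1+e^x+e^y=(1+e^x)(1+e^z)$. The density of $(X,Z)$ is therefore proportional to
\begin{equation}
\frac{e^{ax}}{(1+e^x)^{a+1}}\cdot\frac{e^{az}}{(1+e^z)^{2a+1}}.
\label{eq:factor}
\end{equation}
Both factors are positive and decay exponentially at $\pm\infty$. So $X$ and $Z$
are independent, with full support and all moments. Put $f=s+E[Z]$ and
$\eps=Z-E[Z]$. Since $s'$ is strictly increasing with values in $(0,1)$, the
function $f$ is Lipschitz, injective and not affine.
\end{proof}

\begin{lemma}[Gaussian Floors]
\label{lem:kl}
Let $X$ and $\eps$ be independent nondegenerate Gaussians. If $E[f(X)^2]<\infty$
and $f$ is not almost everywhere equal to an affine function, then $F_\fw<F_\rv$.
\end{lemma}

\textit{Role of the lemma.} It opens a window of thresholds that only the forward
direction can reach.

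\begin{proof}
Let $g(x)=E[\tilde Y\mid\tilde X=x]$ and $h(y)=E[\tilde X\mid\tilde Y=y]$. The
density of $(\tilde X,\tilde Y)$ is
\[
p(x,y)=\varphi_1(x)\,\varphi_{F_\fw}(y-g(x)).
\]
In particular $F_\rv>0$, so we can define a second density
\[
q(x,y)=\varphi_1(y)\,\varphi_{F_\rv}(x-h(y)).
\]
Under $p$, each of the four Gaussian exponents has mean $-\frac12$. Hence
\[
\tfrac12\log(F_\rv/F_\fw)=E_p[\log(p/q)]\ge0,
\]
with equality only if $p=q$ almost everywhere, by Gibbs' inequality. In that case,
taking logarithms gives $yg(x)-xh(y)=A(x)+B(y)$ almost everywhere, for some
functions $A,B$. By Fubini's theorem, there are two distinct values of $y$ for
which this holds at almost every $x$. Subtracting the two equations shows that $g$,
and hence $f$, is affine almost everywhere.
\end{proof}

\begin{lemma}[Separated Floors, Separated Times]
\label{lem:time}
Label the directions $1$ and $2$, in either order. Suppose that some $\theta^*$ in
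the support of the initial law of network $1$ satisfies
\[
\cL_1(\theta^*)<\tau<F_2.
\]
Then $T_1\le T_2=T_{\max}$ on every run, and $E[T_1]<E[T_2]$.
\end{lemma}

\textit{Role of the lemma.} It turns a gap in floors into a gap in time. The
observation that a threshold below the floor is unreachable also appears
in the proof of~\cite[Lemma~4.3]{tamim}.

\begin{proof}
Since $\cL_2\ge F_2>\tau$ everywhere, $T_2=T_{\max}$. The open set
$\{\cL_1<\tau\}$ contains $\theta^*$, so it has positive initial probability. Thus
$P(T_1<T_{\max})>0$.
\end{proof}

\subsection{The Disproof and the Repaired Theorem}

\begin{theorem}[The CCA Claim Is False]
\label{thm:tie}
Draw i.i.d.\ data from $p_a$, and use the same architecture, initial law and
training procedure in both directions. Then, for every threshold and cap,
\[
E[T_\fw]=E[T_\rv].
\]
For the network~\eqref{eq:net} with $\rho=s$, both objectives are locally PL, so
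every hypothesis of the CCA Claim holds.
\end{theorem}

\begin{proof}
The time $T_\fw$ is a function of the pairs $(X_i,Y_i)$ and an independent random
seed. The time $T_\rv$ is the same function of the pairs $(Y_i,X_i)$ and such a
seed. The two lists have the same law, so the two times do too. This covers finite
training and held-out sets, and standardization by sample moments.

The model is admissible by Lemma~\ref{lem:sym}. The two objectives are the same
function, so it remains to check PL in the forward direction. The minimizers are
the $\theta$ with $N_\theta=f$. Differentiating gives
$\alpha w\,s'(wx+b)=s'(x)$. The limits at $\pm\infty$ force $w>0$ and $\alpha w=1$,
and injectivity of $s'$ then forces $w=1$, $b=0$. So $(1,1,0,E[Z])$ is the only
minimizer.

There the components of $\nabla_\theta N_\theta$ are $s,\,xs',\,s',\,1$. Suppose
$As+Bxs'+Cs'+D=0$. As $x\to-\infty$ we have $s\sim s'\sim e^x$, which gives $D=0$
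and then $B=0$. Dividing by $x$ and letting $x\to+\infty$ gives $A=0$, and so
$C=0$. The Hessian is positive definite.
\end{proof}

\begin{remark}[The Tie Occurs at Attainable Thresholds]
By~\eqref{eq:factor}, $X$ has the law of $\log(G_a/G_1)$ and $Z$ that of
$\log(G_a/G_{a+1})$, where each ratio is of independent gamma variables with the
indicated shapes. For integer $k$, $\Var\log G_k=\sum_{j\ge k}j^{-2}$. With $a=30$,
the common minimum loss is $\Var Z/\Var X<(2/29)/(\pi^2/6)<0.042$. This is below
the threshold $0.05$ of~\cite{tamim}.
\end{remark}

\begin{theorem}[Gaussian CCA Asymmetry]
\label{thm:repair}
Under the hypotheses of Lemma~\ref{lem:kl}, the interval $(F_\fw,F_\rv)$ is
nonempty. Let $\tau$ lie in it, and suppose that $\cL_\fw(\theta^*)<\tau$ for some
$\theta^*$ in the support of the forward initial law. Then $T_\fw\le T_\rv$ on
every run, and
\[
E[T_\fw]<E[T_\rv].
\]
This holds for every step size, batch size, cap and reverse architecture.
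\end{theorem}

\begin{proof}
The interval is nonempty by Lemma~\ref{lem:kl}. Apply Lemma~\ref{lem:time} with
the forward direction as direction $1$.
\end{proof}

\begin{remark}[Scope of the Repair]
The hypothesis on $\theta^*$ holds for the whole window if the forward network can
represent the standardized mechanism and is initialized uniformly on a large enough
ball. Strictness in Lemma~\ref{lem:time} comes from favorable initializations, so
the gap it certifies may be tiny. Proposition~\ref{prop:sgd} uses PL to bound the
gap produced by training.
\end{remark}

\subsection{Boundary Conditions}

\textbf{(1) The threshold must be restricted.} If $\tau$ is below both floors,
both times equal $T_{\max}$. If it exceeds all possible initial losses, both times
are $0$.

\textbf{(2) The forward network needs capacity.} If
$\tau\le\inf\cL_\fw$, then $T_\fw=T_{\max}\ge T_\rv$, whatever the floors are.

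\textbf{(3) Identifiability is not enough.} Excluding the models that fit in both
directions does not save the claim, even if ``$<$'' is also weakened to ``$\le$''.
This is Theorem~\ref{thm:reverse}.

\section{Mathematical Proofs: The Supporting Theorems}
\label{sec:proofs}

\subsection{Strict Reversal in an Identifiable Model}

Let $S$ be uniform on $\{-1,1\}$ and let $W,\eps$ be standard Gaussians, all
independent. For $0\le d\le1$ put
\[
X_d=S+dW,\quad f(x)=\frac{3\tanh x}{\tanh1},\quad Y_d=f(X_d)+\eps.
\]

\begin{theorem}[The Anti-Causal Direction Can Win]
\label{thm:reverse}
Use the network~\eqref{eq:net} with $\rho=\tanh$ in both directions. For all
sufficiently small $d>0$:
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=0pt]
\item the model is admissible, and no ANM from $Y_d$ to $X_d$ has the same joint
law;
\item both objectives are locally PL;
\item $\min\cL_\rv<0.01$ and $F_\fw>0.09$.
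\end{enumerate}
Consequently, with $\tau=0.05$ and uniform initialization on a large enough ball,
$E[T_\rv]<E[T_\fw]=T_{\max}$.
\end{theorem}

\textit{Reading the example.} The cause is nearly binary, so the reverse network
can remove almost all of the noise. The forward network can never predict it.

\begin{proof}
\textit{Step 1 (Identifiability).} Admissibility is immediate for $d>0$. Since
$|f|<4$, each conditional density of $X_d$ given $Y_d=y$ is the marginal density
$p_X$ times a function bounded above and away from zero. A reverse ANM would make
almost all of these densities translates of one another. A translation by $t$ would
make $p_X(x+t)/p_X(x)$ bounded in $x$. But
\[
\log p_X(x)=-\frac{x^2}{2d^2}+\log\cosh\frac{x}{d^2}+\mathrm{const},
\]
so the logarithm of that ratio is $-tx/d^2+O(1)$, and $t=0$. Then $X_d$ and $Y_d$
would be independent, although $E[Y_d\mid X_d]=f(X_d)$ is not constant.

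\textit{Step 2 (Losses).} At $d=0$ we have $Y_0=3S+\eps$, and Bayes' rule gives
$E[S\mid Y_0]=\tanh(3Y_0)$. As $d\to0$, $F_\fw=1/\Var Y_d\to1/10$, while
\[
\inf\cL_\rv\le\frac{E(X_d-\tanh3Y_d)^2}{1+d^2}\to E(S-\tanh3Y_0)^2 .
\]
The limit is at most $E(S-\operatorname{sign}Y_0)^2=4P(\eps>3)<0.006$. Step~5 shows
that the infimum is attained.

\textit{Step 3 (The function determines the parameters).} The flip
$(\alpha,w,b)\mapsto-(\alpha,w,b)$ leaves $N_\theta$ unchanged. We show that if
$N_n=N_{\theta_n}$ tends to $A\tanh(k\,\cdot)$ in $L^2$ on bounded intervals, with
$A,k>0$, then $\theta_n\to(A,k,0,0)$ up to flips.

Rescale so that $A=k=1$. Each $N_n$ is monotone and the limit is continuous, so the
convergence is locally uniform. Eventually $\alpha_nw_n\ne0$, and
\[
N_n'=\frac{w_n}{\alpha_n}\bigl(\alpha_n^2-(N_n-c_n)^2\bigr).
\]
Write the right side as $p_n+q_nN_n+r_nN_n^2$ and integrate:
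\[
N_n(u)-N_n(0)=p_nu+q_n\!\int_0^u\!N_n+r_n\!\int_0^u\!N_n^2 .
\]
The limiting functions $u$, $\int_0^u\tanh$ and $\int_0^u\tanh^2$ are linearly
independent on $[0,1]$. Since $\tanh'=1-\tanh^2$, it follows that
$(p_n,q_n,r_n)\to(1,0,-1)$. This gives, in turn, $w_n/\alpha_n\to1$, $c_n\to0$ and
$\alpha_n^2\to1$. Flip so that $\alpha_n>0$. Finally $N_n(0)\to0$ gives $b_n\to0$.

\textit{Step 4 (Forward PL).} Step~3, applied to a constant sequence, shows that
the raw forward minimizers are $(3/\tanh1,1,0,0)$ and its flip. At any point
$(A,k,0,0)$ with $A,k>0$, the components of $\nabla_\theta N_\theta$ are nonzero
multiples of
\[
\tanh ku,\quad u\operatorname{sech}^2ku,\quad\operatorname{sech}^2ku,\quad1.
\]
In a vanishing linear combination, the limits at $\pm\infty$ remove the first and
last terms, and the middle two are independent. So the Hessian is positive
definite.

\textit{Step 5 (Reverse PL).} Let $R_d(\phi)=E(X_d-N_\phi(Y_d))^2$ and
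$\phi_0=(1,3,0,0)$. By Steps~2 and~4, $\nabla^2R_0(\phi_0)$ is positive definite.
The Hessian is jointly continuous in $(d,\phi)$ by dominated convergence. Hence it
is positive definite on a fixed closed ball $K$ about $\phi_0$, for all small $d$.

We claim that, for small $d$, every $\phi$ with $R_d(\phi)\le R_d(\phi_0)$ lies in
the interior of $K$, up to a flip. The minimum is then attained, at exactly one
point of $K$ and at its flip, which proves (ii).

Let $\pi_d$ be the density of $Y_d$, let $m_d(y)=E[X_d\mid Y_d=y]$, and let
$\|\cdot\|_d$ be the norm of $L^2(\pi_d)$. Let $\ell(y)$ and $M(y)$ be the minimum
and maximum of $\varphi_1(y-t)$ over $|t|\le4$. Then $\ell\le\pi_d\le M$, and
Jensen's inequality gives
\[
m_d(y)^2\pi_d(y)\le E\bigl[X_d^2\,\varphi_1(y-f(X_d))\bigr]\le2M(y).
\]
By Bayes' rule, $m_d\to m_0=N_{\phi_0}$ pointwise. Also
$(m_d-m_0)^2\pi_d\le6M$, which is integrable, so $\|m_d-m_0\|_d\to0$.

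The inequality $R_d(\phi)\le R_d(\phi_0)$ says that
$\|N_\phi-m_d\|_d\le\|m_0-m_d\|_d$. Therefore
\[
\int(N_\phi-m_0)^2\,\ell\;\le\;4\|m_d-m_0\|_d^2\to0 .
\]
The weight $\ell$ is positive and continuous. So, by Step~3, any sequence of such
$\phi$ with $d\to0$ tends to $\phi_0$ up to flips. This proves the claim.

\textit{Step 6 (Times).} Take a ball containing a reverse minimizer, and apply
Lemma~\ref{lem:time} with the reverse direction as direction~$1$.
\end{proof}

\subsection{Sharpness of the Gaussian Assumption}

\begin{theorem}[Only Gaussians Order the Floors]
\label{thm:sharp}
Fix laws for $X$ and $\eps$ as in \S\ref{sec:setup}, with $\sigma^2>0$. If both are
Gaussian, then $F_\fw<F_\rv$ for every admissible $f$. Otherwise $F_\rv<F_\fw$ for
some admissible $f$.
\end{theorem}

\begin{proof}
The first assertion is Lemma~\ref{lem:kl}. For the second, we may take $X$
standardized. For $a>0$ let $V_a=aX+\eps$. The best linear predictor of $X$ from
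$V_a$ leaves the residual
\[
D_a=\frac{\sigma^2X-a\eps}{a^2+\sigma^2},\qquad
E[D_a^2]=\frac{\sigma^2}{\Var V_a}.
\]
Suppose $E[D_ae^{itV_a}]=0$ for all $a>0$ and all real $t$. In terms of the
characteristic functions $\chi_X,\chi_\eps$, this says
\[
\sigma^2\chi_X'(at)\,\chi_\eps(t)=a\,\chi_X(at)\,\chi_\eps'(t).
\]
Divide by $a$ and let $a\to0$. Since $\chi_X'(at)/a\to-t$, we get
$\chi_\eps'(t)=-\sigma^2t\chi_\eps(t)$, so $\eps$ is Gaussian. Substituting back
gives $\chi_X'(u)=-u\chi_X(u)$, so $X$ is Gaussian too.

If they are not both Gaussian, then for some $a$ and $t$ the residual $D_a$ is
correlated with $\cos tV_a$ or $\sin tV_a$. Adding a suitable small multiple of
that function to the linear predictor gives a Lipschitz $h$ with
\[
E\bigl(X-h(V_a)\bigr)^2<\sigma^2/\Var V_a .
\]
Replace $V_a$ by $Y=aX+\delta\tanh X+\eps$. Both sides are continuous in $\delta$,
so the inequality persists for small $\delta>0$. This model is admissible, the left
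side is at least $F_\rv$, and the right side is $F_\fw$.
\end{proof}

\subsection{The Size of the Gap Under PL}

In this subsection, SGD draws a fresh batch at each step and has step size $\eta$.

\begin{proposition}[A Gap Produced by Training]
\label{prop:sgd}
Let $\theta^*$ minimize $\cL_1$. Suppose that, near $\theta^*$, the objective is
$C^2$ and PL, and the sample gradient is unbiased with bounded variance. Then
$\theta^*$ has a neighborhood $U$ with the following property. Whenever
$\cL_1(\theta^*)<\tau<F_2$ and $0<\delta<1$, there are $C,\eta_0>0$ such that
\[
E[T_2]-E[T_1]\ge(1-\delta)\,P(\theta_0\in U)\,(T_{\max}-n)
\]
for every $\eta\le\eta_0$, batch size and initial law, and every cap
$T_{\max}>n:=\lceil C/\eta\rceil$.
\end{proposition}

\textit{Reading the bound.} The set $U$ does not depend on $\tau$, so the runs
counted here may start above the threshold. The smoothness and variance conditions
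hold for $\tanh$ and softplus MLPs whenever $X$ and $Y$ have all moments, because
parameter derivatives grow at most polynomially in the input. In
Theorem~\ref{thm:reverse}, the bound applies in favor of the reverse direction.

\begin{proof}
Let $D$ be a closed ball of radius $2r$ about $\theta^*$ on which the hypotheses
hold. On $D$, let $\nabla\cL_1$ be $\beta$-Lipschitz and bounded by $G>0$, and let
$v$ bound the gradient variance. Put $\Delta=\cL_1-\cL_1(\theta^*)$ and
$\gamma=\tau-\cL_1(\theta^*)$.

\textit{Step 1 (Gradient flow).} Along $\dot u=-\nabla\cL_1(u)$, while $u\in D$ and
$\Delta>0$, the PL inequality gives
\[
\frac{d\Delta}{dt}\le-2\mu\Delta,\qquad
\|\dot u\|\le-\sqrt{2/\mu}\;\frac{d\sqrt\Delta}{dt}.
\]
Where $\Delta=0$, the flow is stationary. Define
\[
U=\bigl\{\theta:\|\theta-\theta^*\|+\sqrt{2\Delta(\theta)/\mu}<r\bigr\}.
\]
A flow started in $U$ stays within $r$ of $\theta^*$, and
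$\Delta(u(t))\le\frac12\mu r^2e^{-2\mu t}$. Choose $C>0$ so that this is below
$\gamma/2$ for $t\ge C$.

\textit{Step 2 (SGD follows the flow).} Fix $\theta_0=u(0)\in U$ and $\eta\le1$.
Write $\theta_{k+1}=\theta_k-\eta\nabla\cL_1(\theta_k)-\eta\xi_k$, and let $\kappa$
be the first index with $\theta_\kappa\notin D$. The sums
$\eta\sum_{j<\min(k,\kappa)}\xi_j$ form a martingale. By Doob's inequality, their
largest norm $H$ over $k\le n$ satisfies $E[H^2]\le4(C+1)v\eta$.

An Euler step along the flow has error at most $\beta G\eta^2$. So, for
$k\le\min(n,\kappa)$, the distance $e_k=\|\theta_k-u(k\eta)\|$ satisfies
\[
e_k\le\eta\beta\sum_{j<k}e_j+H+(C+1)\beta G\eta .
\]
The discrete Gr\"onwall inequality gives
\[
e_k\le e^{\beta(C+1)}\bigl(H+(C+1)\beta G\eta\bigr).
\]
For small $\eta$, uniformly in $\theta_0$, this is below $\min(r,\gamma/(2G))$ with
probability at least $1-\delta$. On that event $\kappa>n$ and
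$\Delta(\theta_n)<\gamma$, so $T_1\le n$. The bound follows because
$T_1\le T_2=T_{\max}$ on every run.
\end{proof}

\subsection{Finite Held-Out Sets}

\begin{proposition}[Empirical Stopping]
\label{prop:held}
In Lemma~\ref{lem:time}, fix the cap and stop on the average loss over $N$ i.i.d.\
held-out pairs, independent of training. Then $E[T_1^{(N)}]<E[T_2^{(N)}]$ for all
large $N$. In particular, the strict inequalities of Theorems~\ref{thm:repair}
and~\ref{thm:reverse} persist.
\end{proposition}

\begin{proof}
Run both trajectories to the cap and condition on them. By the strong law of large
numbers, the held-out loss converges to the population loss at each of the finitely
many iterates. So, almost surely, $T_2^{(N)}=T_{\max}$ and $T_1^{(N)}\le T_1$ for
all large $N$. The times are bounded, so $E[T_2^{(N)}]\to T_{\max}$ and
$\limsup_NE[T_1^{(N)}]\le E[T_1]<T_{\max}$.
\end{proof}

\section{Comparison with the Original Argument}
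\label{sec:compare}

The proof in~\cite{tamim} passes through three lemmas, each with a gap.

\textit{Residuals (Lemma~4.1 there).} The proof uses the assertion that a
nonconstant function of $Y$ is correlated with $Y$. For symmetric $Y$, the function
$Y^2$ is a counterexample.

\textit{Floors (Lemma~4.2 there).} The main proof needs $F_\rv>F_\fw$, but the
lemma's proof only bounds $F_\rv$ from above. Theorem~\ref{thm:sharp} shows that
the needed inequality is false in general. Our Lemma~\ref{lem:kl} supplies it in
the Gaussian case.

\textit{Steps (Lemma~4.3 there).} A lower bound on a hitting time is inferred from
an upper bound on the loss. An upper bound cannot exclude faster convergence. Our
Lemma~\ref{lem:time} gets its lower bound from the floor instead.

The repaired proof needs neither residual covariances nor any comparison of
gradient noise.

\section{Discussion}
\label{sec:disc}

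\subsection{What the Results Mean}

With Gaussian cause and noise, Lemma~\ref{lem:kl} covers all four nonlinear
mechanisms in the first experiment of~\cite{tamim}: $\sin x$, $e^{x/2}$, $x^3$ and
$x^2$. None of them is both injective and Lipschitz on $\mathbb R$. For thresholds
in the window, however, the stopwatch detects a difference in regression error, the
signal studied in~\cite{blobaum,cam}. We establish no separate asymmetry of the
optimization landscape.

\subsection{Limitations}

\textbf{(1) The repair is not the original statement.} It assumes Gaussian laws, a
threshold in the window, and a forward network able to meet that threshold. The
window depends on the unknown distribution.

\textbf{(2) Higher thresholds.} When both networks can reach $\tau$, we prove no
ordering of the times, even for Gaussian cause and noise.

\textbf{(3) Architectures.} We verify PL only for the network~\eqref{eq:net}, which
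is enough to refute the claim. The tie in Theorem~\ref{thm:tie} and the identity
$T_\fw=T_{\max}$ in Theorem~\ref{thm:reverse} hold for every architecture.

\textbf{(4) Experiments.} We have not rerun the experiments of~\cite{tamim}, and we
make no claim about how well the rule performs on real data.

\section{Conclusion}

A nonlinear injective mechanism does not make the causal direction faster to learn.
Under the hypotheses of the CCA Asymmetry Theorem, the two directions can tie, and
the anti-causal one can win. For Gaussian cause and noise, the causal floor is
strictly lower, and an attainable threshold between the floors gives
$E[T_\fw]<E[T_\rv]$.

\begin{thebibliography}{99}\small

\bibitem{tamim} A.~Tamim. Causal direction from convergence time: Faster training
in the true causal direction. arXiv:2602.22254, 2026.

\bibitem{hoyer} P.~Hoyer, D.~Janzing, J.~Mooij, J.~Peters and B.~Sch\"olkopf.
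Nonlinear causal discovery with additive noise models. \emph{NIPS 21}, 2009.

\bibitem{zhang} K.~Zhang and A.~Hyv\"arinen. On the identifiability of the
post-nonlinear causal model. \emph{UAI}, 2009. arXiv:1205.2599.

\bibitem{tiao} G.~Tiao and I.~Guttman. The inverted Dirichlet distribution with
applications. \emph{J.\ Amer.\ Statist.\ Assoc.}\ 60, 1965.

\bibitem{gumbel} E.~J.~Gumbel. Bivariate logistic distributions.
\emph{J.\ Amer.\ Statist.\ Assoc.}\ 56, 1961.

\bibitem{blobaum} P.~Bl\"obaum, D.~Janzing, T.~Washio, S.~Shimizu and
B.~Sch\"olkopf. Analysis of cause-effect inference by comparing regression errors.
\emph{PeerJ Computer Science}, 2019. arXiv:1802.06698.

\bibitem{cam} P.~B\"uhlmann, J.~Peters and J.~Ernest. CAM: Causal additive models,
high-dimensional order search and penalized regression. \emph{Ann.\ Statist.}\ 42,
2014.

\bibitem{jakobsen} M.~E.~Jakobsen, R.~D.~Shah, P.~B\"uhlmann and J.~Peters.
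Structure learning for directed trees. \emph{JMLR} 23, 2022. arXiv:2108.08871.

\bibitem{akyol} E.~Akyol, K.~Viswanatha and K.~Rose. On conditions for linearity of
optimal estimation. \emph{IEEE Trans.\ Inform.\ Theory} 58, 2012. arXiv:1104.1217.

\bibitem{bengio} Y.~Bengio et al. A meta-transfer objective for learning to
disentangle causal mechanisms. arXiv:1901.10912, 2019.

\bibitem{lepriol} R.~Le~Priol, R.~Babanezhad Harikandeh, Y.~Bengio and
S.~Lacoste-Julien. An analysis of the adaptation speed of causal models.
arXiv:2005.09136, 2020.

\bibitem{anlu} J.~An and J.~Lu. Convergence of stochastic gradient descent under a
local \L{}ojasiewicz condition for deep neural networks. arXiv:2304.09221, 2023.

\bibitem{ljung} L.~Ljung. Analysis of recursive stochastic algorithms.
\emph{IEEE Trans.\ Automat.\ Control} 22, 1977.

\end{thebibliography}
\end{document}
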